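# Convergence of sensitivity-based coordination: a short proof for the row- and column-sum norms and a counterexample for the spectral norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Scheu and Marquardt concerns strictly convex quadratic programs whose local constraint matrices have full rank. It asserts that sensitivity-based coordination converges if a gain matrix has norm less than one for every active set. The norm is not specified. A short proof is given for the row-sum and column-sum norms, which allows coupled constraints, changing active sets and arbitrary initial points. For separable constraints, a projection argument covers every induced norm. For the spectral norm and coupled constraints, the assertion is false: an explicit problem with all gains below 0.992 has a cycle of period three. In that norm, convergence is proved for gains below $1/\sqrt5$.

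*Keywords:* Distributed model predictive control; Distributed optimization; Active sets; Contraction mappings

## 1. Introduction

In distributed model predictive control, several local controllers share the solution of one large optimization problem. Sensitivity-based coordination lets each controller optimize its own variables against a linear model of its effect on the others. The exchange has to be repeated, so the method depends on a convergence guarantee.

The idea goes back to the goal coordination of Mesarovic et al. [2]. In 2011, Scheu and Marquardt [1] stated a global convergence theorem for quadratic programs (QP), with one norm condition for each active set [1, Theorem 5]. Schneider et al. [3] and Schneider and Marquardt [4] analyzed related iterations for constrained moving horizon estimation. Pierer von Esch et al. [5] treat nonlinear programs. Their result is local and uses strict complementarity and a parametric sensitivity theorem to keep the active set fixed. The same authors obtain local convergence under weaker conditions for a modified update [6], and survey the field in [7].

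The proof in [1] does not account for changes of the active set. Its recursion (B.14) drops the old multipliers of constraints that have just become inactive, although they still enter the neighbors' objectives. Moreover, the constant term of that recursion switches with the active set, so a gain below one does not by itself give convergence.

In this paper, we give a short argument that deals with both points. It rests on one observation: *no controller reads its own previous multipliers*. As a result, every row and every column of the true iteration matrix already occurs in one of the gain matrices of [1], possibly for another active set. This proves the theorem, with no added hypothesis, for the row-sum and column-sum norms. A proof for all induced norms is impossible, because we show that the theorem fails for the spectral norm. It holds for that norm if the constraints are separable or the gain threshold is lowered to $1/\sqrt5$.

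The other ingredients are known. These are the piecewise affine solution of a parametric QP [8], the Lipschitz bound for piecewise affine maps [9,10], scaled gradient projection [11], and decoupling by a random partition [12, Section 6.1]. The design of the counterexample was guided by periodic counterexamples to the discrete-time Kalman conjecture [13,14]. To our knowledge, the row and column argument and the counterexample are new.

Section 2 introduces the QP. Section 3 states the algorithm and the convergence theorem, Section 4 presents the counterexample, and Section 5 concludes. The convergence proof is in Appendix A.

## 2. Problem formulation

Control vector parameterization turns the optimal control problem of [1] into the QP

$$
\min_p\ \sum_{i=1}^N\Phi_i(p),\qquad \Phi_i(p)=\tfrac12p^TA^ip+p^TB^i, \tag{1a}
$$

$$
\text{s.t.}\quad c_i(p)=(D^i)^Tp+E^i\ge0,\qquad i=1,\dots,N. \tag{1b}
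$$

Here $p=\langle p_1,\dots,p_N\rangle$, angle brackets denote stacking, and the $A^i$ are symmetric. Subsystem $i$ owns the parameters $p_i$, the constraints $c_i$ and their multipliers $\lambda_i$. The index set of these constraints is $\mathcal C_i$, and $\mathcal C=\bigcup_i\mathcal C_i$. The blocks of $A^i$ and $D^i$ belonging to $p_i$ are $A^i_{ii}$ and $D^i_i$. We abbreviate

$$
H=\sum_iA^i,\qquad b=\sum_iB^i,\qquad e=\langle E^1,\dots,E^N\rangle,
$$

$$
D=[D^1\ \cdots\ D^N],\qquad D_{\rm d}=\operatorname{diag}(D^1_1,\dots,D^N_N).
$$

The constraints are called *separable* if $D=D_{\rm d}$.

## 3. Distributed optimization strategy

### 3.1. Sensitivity-based coordination

Fix symmetric positive semidefinite proximal weights $\Omega^i$, and let $M=\operatorname{diag}(A^i_{ii}+\Omega^i)$.

**Algorithm 1** ([1]).

1. Choose $z^{[0]}=\langle p^{[0]},\lambda^{[0]}\rangle$.
2. Given $z^{[k]}=z=\langle p,\lambda\rangle$, solve

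$$
\min_q\ \tfrac12(q-p)^TM(q-p)+\big(Hp+b-(D-D_{\rm d})\lambda\big)^T(q-p) \tag{2a}
$$

$$
\text{s.t.}\quad D_{\rm d}^T(q-p)+D^Tp+e\ge0. \tag{2b}
$$

3. Let $z^{[k+1]}=z^+=\langle p^+,\lambda^+\rangle$ consist of the minimizer and its multipliers, and repeat step 2.

Since $M$ and $D_{\rm d}$ are block diagonal, problem (2) splits into $N$ independent problems. Up to constants, these are the local problems [1, Eq. (8)], expanded about $p$. Put

$$
K=\begin{bmatrix}M&-D_{\rm d}\\-D_{\rm d}^T&0\end{bmatrix},\qquad
J=\begin{bmatrix}H&-D\\-D^T&0\end{bmatrix}. \tag{3}
$$

With $s$ denoting the slack in (2b), the optimality conditions of (2) are

$$
Kz^+=(K-J)z+\langle-b,\ e-s\rangle, \tag{4a}
$$

$$
\lambda^+\ge0,\qquad s\ge0,\qquad s^T\lambda^+=0. \tag{4b}
$$

As in [1, Theorem 2], fixed points are optimal.

**Theorem 2.** *If $H$ is positive definite and (4) holds with $z^+=z$, then $p$ is the unique minimizer of QP (1), with multiplier $\lambda$.*

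**Proof.** Eq. (4a) becomes $Hp+b=D\lambda$ and $s=D^Tp+e$. Together with (4b), these are the optimality conditions of the strictly convex QP (1). □

### 3.2. Convergence analysis

The assumptions and their numbers are those of [1].

**Assumption 3.** Every $A^i$, and hence every $A^i_{ii}$, is positive definite.

**Assumption 4.** Every $D^i_i$ has full column rank.

Under these assumptions, (2) is strictly convex, and it is feasible because $D_{\rm d}^T$ is onto. Its multiplier is unique because $D_{\rm d}$ is injective. Hence (4) has exactly one solution $z^+=F(z)$ for every $z$.

For $\mathcal A\subseteq\mathcal C$, let $P_{\mathcal A}$ be the matrix that deletes from $z$ the multipliers outside $\mathcal A$. Set $K_{\mathcal A}=P_{\mathcal A}KP_{\mathcal A}^T$ and $J_{\mathcal A}=P_{\mathcal A}JP_{\mathcal A}^T$. The matrix $K_{\mathcal A}$ is invertible: a null vector $\langle q,\mu\rangle$ satisfies $q^TMq=0$, so $q=0$, and then $\mu=0$ by Assumption 4. The gain of [1, Eqs. (9) and (B.15)] is

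$$
L=\max_{\mathcal A\subseteq\mathcal C}\|G_{\mathcal A}\|,\qquad G_{\mathcal A}=I-K_{\mathcal A}^{-1}J_{\mathcal A}, \tag{5}
$$

and the assertion of [1] is that $L<1$ implies convergence.

**Theorem 5.** *Let Assumptions 3 and 4 hold, together with one of the following conditions:*

- *(a) $L<1$ in the row-sum norm $\|\cdot\|_\infty$, or $L<1$ in the column-sum norm $\|\cdot\|_1$;*
- *(b) $L<1$ in any induced norm, and the constraints are separable;*
- *(c) $L<1/\sqrt5$ in the spectral norm $\|\cdot\|_2$.*

*Then, from every initial point, Algorithm 1 converges geometrically to a primal-dual solution $z^*$ of QP (1). In case (a), $\|z^{[k]}-z^*\|\le L^k\|z^{[0]}-z^*\|$ in the corresponding vector norm.*

The proof, given in Appendix A, uses the true iteration matrices

$$
T_{\mathcal A}=P_{\mathcal A}^TK_{\mathcal A}^{-1}P_{\mathcal A}(K-J),\qquad\text{for which}\qquad G_{\mathcal A}=P_{\mathcal A}T_{\mathcal A}P_{\mathcal A}^T. \tag{6}
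$$

Thus $G_{\mathcal A}$ is $T_{\mathcal A}$ without the rows and columns of the inactive multipliers. The deleted rows are zero, but the deleted columns need not be. The proof also shows that $\max_{\mathcal A}\|T_{\mathcal A}\|<1$ is sufficient in every induced norm.

In case (b), convergence of $p^{[k]}$ needs only Assumption 3, feasibility of (1) and $\|G_\emptyset\|<1$. This covers the alkylation study of [1], where only the unconstrained gain is evaluated and the two-sided input bounds violate Assumption 4.

## 4. Case study: a cycle with spectral gain below one

**Theorem 6.** *There is a QP (1) satisfying Assumptions 3 and 4, with positive definite weights $\Omega^i$, such that $\|G_{\mathcal A}\|_2<0.992$ for every $\mathcal A\subseteq\mathcal C$, while Algorithm 1 has a cycle of period three starting from a feasible $p^{[0]}$ and $\lambda^{[0]}=0$.*

Take $N=17$ subsystems, each with two parameters $p_i=\langle x_i,y_i\rangle$ and one constraint. With $\mathbf 1\in\mathbb R^{17}$ the vector of ones, let

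$$
Q=\tfrac1{16}(\mathbf 1\mathbf 1^T-I),\qquad W=12I-2Q,\qquad \tau=1000.
$$

The problem is

$$
\min\ \Phi=\tfrac12x^TWx+\tfrac12\tau^2y^TWy
\qquad\text{s.t.}\qquad (11I+16Q)x+\tau Wy\ge11404\cdot\mathbf 1. \tag{7}
$$

Subsystem $i$ receives the $i$-th constraint, the objective $\Phi_i=\Phi/17$ and the weight $\Omega^i=\frac{16}{17}\operatorname{diag}(12,12\tau^2)$.

The matrix $Q$ has zero diagonal and eigenvalues $1$ and $-1/16$. Hence $W\succeq10I$ and $D^i_i=\langle11,12\tau\rangle$, so both assumptions hold. Each diagonal block of $M$ equals $\operatorname{diag}(12,12\tau^2)$.

This QP does arise from a control problem of the form considered in [1]. Take the constant input $u=p$ on $[0,1]$ and states with $\dot\xi_i=u$, $\xi_i(0)=0$. Use the input weights $\frac12I$ and the positive definite state weights $3(H/17-\frac12\Pi_i)$, where $\Pi_i$ is the coordinate projector onto $p_i$.

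### 4.1. Convergence condition

For problem (7), Eq. (4a) reads

$$
12x^+-11\lambda^+=Q(2x+16\lambda), \tag{8a}
$$

$$
\tau y^+-\lambda^+=\tfrac16Q(\tau y-\lambda), \tag{8b}
$$

$$
s=11x^++12\lambda^++Q(16x-2\lambda)-11404\cdot\mathbf 1. \tag{8c}
$$

In (8c), the term $12\tau y^+-2\tau Qy$ has been replaced by $12\lambda^+-2Q\lambda$, using (8b). Appendix B derives from these equations that

$$
\|G_{\mathcal A}\|_2\le\sqrt{\tfrac{52}{53}}+\tfrac{7}{6\tau}<0.992\qquad\text{for all }\mathcal A\subseteq\mathcal C. \tag{9}
$$

### 4.2. Periodic iterates

Start from $x=642\cdot\mathbf 1$ and $y=\lambda=0$. This point is feasible, since $27\cdot642>11404$. We have $Q\mathbf 1=\mathbf 1$, and (8b) preserves the relation $\tau y=\lambda$. Substitution shows that the following values, equal for all subsystems, satisfy (8) and (4b).

| $k$ | $x_i^{[k]}$ | $\lambda_i^{[k]}=\tau y_i^{[k]}$ | Both sides of (8a) | Slack (8c) |
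|---|---|---|---|---|
| 0 | 642 | 0 | | |
| 1 | 107 | 0 | 1284 | 45 |
| 2 | 412 | 430 | 214 | 0 |
| 3 | 642 | 0 | 7704 | 1390 |

The solution of (4) is unique, so these are the iterates of Algorithm 1. Thus $z^{[3]}=z^{[0]}\ne z^{[1]}$, which together with (9) proves Theorem 6. □

## 5. Conclusions

Under Assumptions 3 and 4, the validity of the condition $L<1$ depends on the norm. For the row-sum and column-sum norms, it makes the coordination step a global contraction, and for separable constraints any induced norm will do. With coupled constraints, a spectral gain below one is insufficient. One can then either test the matrices $T_{\mathcal A}$ or require $L<1/\sqrt5$. The best spectral threshold lies between $1/\sqrt5$ and $0.992$, and is not determined here.

## Appendix A. Proof of Theorem 5

### A.1. Case (a)

*Step 1: in any norm, $F$ is Lipschitz with constant $\max_{\mathcal A}\|T_{\mathcal A}\|$.*

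Impose $s=0$ on $\mathcal A$ and $\lambda^+=0$ outside $\mathcal A$. Multiplying (4a) by $P_{\mathcal A}$ shows that (4a) then has the unique solution

$$
z^+=T_{\mathcal A}z+t_{\mathcal A},
$$

with a constant vector $t_{\mathcal A}$ and a slack $s$ that is affine in $z$. This solution equals $F(z)$ on the closed polyhedron $Z_{\mathcal A}$ of those $z$ for which it satisfies $\lambda^+\ge0$ and $s\ge0$. By (4b), these finitely many polyhedra cover the whole space.

Any line segment therefore splits into finitely many subsegments, each lying in one $Z_{\mathcal A}$. On each of them, $F$ stretches lengths by at most $\|T_{\mathcal A}\|$. Adding up proves the claim.

*Step 2: $\|T_{\mathcal A}\|\le L$.*

Consider the rows of $T_{\mathcal A}$ that belong to subsystem $i$, that is, to $p_i$ and $\lambda_i$. By (3) and (6):

1. They depend on $\mathcal A$ only through $\mathcal A\cap\mathcal C_i$, because $K$ is block diagonal by subsystems.
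2. They vanish in the columns of $\lambda_i$, because they are combinations of the rows of $K-J$ belonging to subsystem $i$, and these vanish there.

Take a nonzero row of $T_{\mathcal A}$ belonging to subsystem $i$, and let $\mathcal B=\mathcal A\cup(\mathcal C\setminus\mathcal C_i)$. By property 1, it is also a row of $T_{\mathcal B}$. By property 2, passing to $G_{\mathcal B}$ deletes only zeros from it. Hence $\|T_{\mathcal A}\|_\infty\le\max_{\mathcal B}\|G_{\mathcal B}\|_\infty$.

Now take a column of $T_{\mathcal A}$. Let $\mathcal B=\mathcal A$ if it belongs to $p$, and $\mathcal B=\mathcal A\cup\mathcal C_i$ if it belongs to $\lambda_i$. By properties 1 and 2, it is also a column of $T_{\mathcal B}$. Passing to $G_{\mathcal B}$ keeps this column and deletes only zeros from it. Hence $\|T_{\mathcal A}\|_1\le\max_{\mathcal B}\|G_{\mathcal B}\|_1$.

Thus $F$ is a contraction with constant $L$. Banach's fixed-point theorem gives convergence at the stated rate, and Theorem 2 identifies the limit. □

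### A.2. Case (b)

If $D=D_{\rm d}$, problem (2) says that $p^+$ is the projection of $G_\emptyset p-M^{-1}b$ onto the fixed convex set $\{q:D^Tq+e\ge0\}$, in the norm $\|q\|_M=(q^TMq)^{1/2}$. This projection is nonexpansive.

The matrix $G_\emptyset=I-M^{-1}H$ is self-adjoint for the same inner product. Its $M$-norm therefore equals its spectral radius, which is at most $\|G_\emptyset\|<1$. So $p\mapsto p^+$ is a contraction.

The multipliers converge geometrically as well, because $D\lambda^+=M(p^+-p)+Hp+b$ and $D$ is injective. Passing to the limit in (4) and applying Theorem 2 completes the proof. □

### A.3. Case (c)

Split $T_{\mathcal A}=[U\ \ V]$ into the columns of $p$ and of $\lambda$. Up to zero rows, $U$ is a submatrix of $G_{\mathcal A}$, so $\|U\|_2\le L$.

For $S\subseteq\{1,\dots,N\}$, let $V_S$ keep the entries of $V$ whose row belongs to a subsystem outside $S$ and whose column belongs to a subsystem in $S$. All other entries are set to zero. By property 1, $V_S$ is a submatrix of $G_{\mathcal B}$ padded with zeros, where $\mathcal B=\mathcal A\cup\bigcup_{j\in S}\mathcal C_j$. Since $V_S$ and $V_{S^c}$ occupy disjoint rows and disjoint columns, $\|V_S+V_{S^c}\|_2\le L$.

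By property 2, the average of $V_S+V_{S^c}$ over all $S$ is $V/2$. Hence $\|V\|_2\le2L$, and

$$
\|T_{\mathcal A}\|_2^2\le\|U\|_2^2+\|V\|_2^2\le5L^2<1.
$$

Step 1, Banach's theorem and Theorem 2 apply as before. □

## Appendix B. Proof of the gain bound (9)

All norms here are Euclidean. Fix $\mathcal A$, let $z$ have $\lambda=0$ outside $\mathcal A$, and put $z^+=T_{\mathcal A}z$. By (6), it suffices to bound $\|z^+\|/\|z\|$. The vector $z^+$ solves (8) without the constant term, with $s=0$ on $\mathcal A$ and $\lambda^+=0$ outside $\mathcal A$. Set

$$
\alpha=2x+16\lambda,\qquad \beta=16x-2\lambda,\qquad u=Q\alpha,\qquad v=Q\beta.
$$

We claim that, for every $i$,

$$
265\big((x_i^+)^2+(\lambda_i^+)^2\big)\le u_i^2+v_i^2+r_i,
\qquad r_i=\tfrac{15}{17}\big((\alpha_i-u_i)^2+(\beta_i-v_i)^2\big). \tag{B.1}
$$

For $i\in\mathcal A$, we have $12x_i^+-11\lambda_i^+=u_i$ and $11x_i^++12\lambda_i^+=-v_i$. The left side of (B.1) is then exactly $u_i^2+v_i^2$.

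For $i\notin\mathcal A$, we have $\lambda_i^+=0$ and $x_i^+=u_i/12$, so the left side is $u_i^2+\frac{121}{144}u_i^2$. Since $\lambda_i=0$, we also have $\alpha_i=\beta_i/8$, that is,

$$
u_i=(u_i-\alpha_i)+\tfrac18(\beta_i-v_i)+\tfrac18v_i.
$$

The Cauchy–Schwarz inequality gives

$$
u_i^2\le\Big(\tfrac{17}{15}\cdot\tfrac{65}{64}+\tfrac1{64}\Big)(r_i+v_i^2)=\tfrac76(r_i+v_i^2).
$$

As $\frac{121}{144}\cdot\frac76=\frac{847}{864}<1$, inequality (B.1) follows.

Both eigenvalues $t\in\{1,-1/16\}$ of the symmetric matrix $Q$ satisfy $t^2+\frac{15}{17}(1-t)^2=1$. Hence $\|Qw\|^2+\frac{15}{17}\|w-Qw\|^2=\|w\|^2$ for every $w$. Summing (B.1) over $i$ therefore yields

$$
265\big(\|x^+\|^2+\|\lambda^+\|^2\big)\le\|\alpha\|^2+\|\beta\|^2=260\big(\|x\|^2+\|\lambda\|^2\big). \tag{B.2}
$$

Finally, by (8b),

$$
\langle x^+,y^+,\lambda^+\rangle=\big\langle x^+,\tfrac16Qy,\lambda^+\big\rangle+\tfrac1\tau\big\langle0,\ \lambda^+-\tfrac16Q\lambda,\ 0\big\rangle.
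$$

By (B.2) and $\|Q\|=1$, the first term has norm at most $\sqrt{52/53}\,\|z\|$, and the second has norm at most $\frac7{6\tau}\|z\|$. Since $\sqrt{52/53}<0.9906$ and $\frac{7}{6\tau}<0.0012$, this proves (9). □
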